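# Graph Growth and Fast Persistency in Misspecified High-Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is misspecified, the natural target is its best approximation to the true density in Kullback–Leibler divergence, which we call the oracle. Existing theory typically assumes that the oracle is bounded, or competes only with a ball of models. We study when boundedness is automatic in high dimensions. We assume that the graph has bounded degree and that the conditional density of each variable given the others is bounded above and below. For nonparametric pairwise models, and for hierarchical models of any order with boundedly many levels, we bound the oracle's potentials by a growth series of the graph. On graphs of subexponential growth, including lattices, the bound does not depend on the number of variables $d$. The excess risk from $n$ observations is then $O(d/n)$ with boundedly many levels, and $O(dn^{-s/(s+1)})$ for pairwise models with $s$-Hölder marginals. No decay of correlations is needed. Conversely, on every bounded-degree family of exponential growth, we construct binary pairwise models, with boundedly many variables per vertex, whose oracles are unbounded. On disjoint unions of such graphs, the worst-case minimax excess risk is $d/\sqrt n$ up to a power of $\log n$, once $d$ exceeds a power of $\log n$.

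**Keywords:** Persistency, nonparametric graphical models, misspecification, maximum entropy, growth of graphs

## 1. Introduction

A standard way to avoid the curse of dimensionality in density estimation is to fit a model whose log-density is a sum of low-order interactions,

$$q_f(x)=\frac{e^{f(x)}}{Z(f)},\qquad f(x)=\sum_{J\in\mathcal S}f_J(x_J).$$

The true density $p$ rarely has this form. One therefore asks for persistency (Greenshtein and Ritov, 2004): the risk of the estimator should approach that of the best member of the model.

Tan et al. (2019) developed this program for nonparametric graphical models with a selected hierarchical support. They measure risk by a Fisher divergence, compete with a ball of smooth potentials of radius $\tau$, and obtain a bound proportional to $\tau^2\sqrt{\log d/n}$. Their result suggests two questions. How large must the ball be to contain the best approximation? Can the rate $n^{-1/2}$ be improved? We study both under the Kullback–Leibler risk, for which the oracle is the maximum entropy density with the marginals of $p$ on $\mathcal S$ (Csiszár, 1975).

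Earlier work gives limited information about this oracle. In fixed dimension, the functional ANOVA theory of Stone (1994) and Huang (1998) imposes regularity on the best approximation itself. In high dimensions, Vuffray et al. (2020) and Shah et al. (2021) assume a correct model with bounded potentials. Liu et al. (2011) allow misspecification for forests, where the oracle is explicit. Singh and Vishnoi (2014) and Straszak and Vishnoi (2019) bound the parameters of discrete maximum entropy problems by polynomials in the dimension. For a fixed number of variables, Carlier and Laborde (2020) obtain bounded potentials for disjoint marginals, and Gladkov et al. (2020) do so for an unregularized problem with three product-form pair marginals. Related inverse problems in statistical mechanics were studied by Chayes et al. (1984) and, at low density, by Koralov (2005). We know of no earlier dimension-free bound for strongly dependent, nonstationary data, even for binary variables on the square lattice.

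We show that both questions are governed by the growth of balls in the graph. Assume bounded degree and conditional densities bounded above and below. For pairwise models on general state spaces, and for models of any order with boundedly many levels, we prove

$$\max_J\|f_J^*\|_\infty\le C\max_v\sum_u z^{\operatorname{dist}(u,v)},$$

where $C$ and $z<1$ do not depend on $d$. Under subexponential growth, this gives the rates of a correctly specified model, with an additional $\log d$ cost if the support is selected from the same data. We also prove a converse for every bounded-degree graph, provided that boundedly many binary variables may be placed at each vertex. As a consequence, the exponent $1/2$ cannot be improved on general bounded-degree graphs.

The upper bound combines a cut-and-paste comparison, familiar from the Gibbs variational principle (Georgii, 2011), with two devices from elliptic regularity: hole filling (Widman, 1971) and higher integrability (Gehring, 1973). The converse builds an amplifier from a hypermetric inequality for the cut polytope (Deza and Laurent, 1997).

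Section 2 gives the setup. Section 3 bounds the oracle, and Section 4 derives the persistency rates. Section 5 discusses limitations. The main proofs are in the appendices.

## 2. Problem Setup and Notation

### 2.1 Hierarchical Models and the Oracle

Let $\mu_1,\dots,\mu_d$ be probability measures on $[-1,1]$, with product $\mu$. All densities and norms $\|\cdot\|_\alpha$ refer to $\mu$. For $A\subseteq[d]$, let $E_A$ denote integration over $x_A$, and let $p_A$ be the marginal density of $x_A$.

Let $\mathcal P(M)$ be the class of positive densities with $M^{-1}\le p(x_j\mid x_{-j})\le M$ for every $j$. No Markov property, stationarity or mixing is assumed. Averaging and the chain rule give

$$M^{-|A|}\le p(x_A\mid x_{A'})\le M^{|A|}\qquad\text{for disjoint }A,A'. \tag{1}$$

A *support* $\mathcal S$ is a family of nonempty subsets of $[d]$ that contains all singletons and is closed under taking nonempty subsets. Its graph has the two-element members as edges. If this graph has degree at most $D$, then $|J|\le D+1$ for all $J\in\mathcal S$, and each vertex lies in at most $2^D$ members. We write $N[J]$ for $J$ together with its neighbors.

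Let $\mathcal H(\mathcal S)$ consist of the sums $f=\sum_{J\in\mathcal S}f_J(x_J)$ in which each $f_J$ is bounded and $E_jf_J=0$ for $j\in J$. The components are orthogonal, and

$$f_J=\prod_{j\in J}(I-E_j)\prod_{j\notin J}E_j\,f. \tag{2}$$

The risk and excess risk are

$$R(f)=\mathrm{KL}(p\,\|\,q_f),\qquad \mathcal E(f)=R(f)-\inf_{\mathcal H(\mathcal S)}R.$$

An *oracle* is a minimizer $f^*$ of $R$, and we write $q^*=q_{f^*}$. Differentiating $R$ shows that

$$q^*_J=p_J\qquad(J\in\mathcal S). \tag{3}$$

Conversely, any $f^*\in\mathcal H(\mathcal S)$ satisfying (3) obeys

$$R(f)-R(f^*)=\mathrm{KL}(q^*\,\|\,q_f), \tag{4}$$

so it is the unique oracle. If every $\mu_j$ has finite support, the oracle exists because $p>0$ makes $R$ coercive.

We consider two settings.

- **(P)** The support is pairwise, meaning $|J|\le2$, and the $\mu_j$ are arbitrary.
- **(F)** The support has any order, and each $\mu_j$ is uniform on at most $k$ points.

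The *binary pairwise model*, with each $\mu_j$ uniform on $\{-1,1\}$, belongs to both.

### 2.2 Growth of Graphs

Let $B(v,\ell)$ be the ball of radius $\ell$ around $v$. The growth series of a finite graph $G$ is

$$\Gamma_G(z)=\max_v\sum_u z^{\operatorname{dist}(u,v)},\qquad 0<z<1,$$

with $z^\infty=0$. For a family $\mathcal G$ of bounded degree, put $V(\ell)=\sup_{G\in\mathcal G,\,v}|B(v,\ell)|$. The family has *subexponential growth* if $\ell^{-1}\log V(\ell)\to0$. This is equivalent to $\sup_{\mathcal G}\Gamma_G(z)<\infty$ for every $z<1$. Subgraphs of a lattice of fixed dimension are examples.

Otherwise the family has *exponential growth*. Since $V$ is submultiplicative, there is then $\gamma>0$ with $V(\ell)\ge e^{\gamma\ell}$ for all $\ell$.

Let $G[m]$ be obtained by replacing each vertex with a clique of size $m$ and fully joining the cliques of adjacent vertices. Let $\mathcal G[m]$ be the family of graphs each of whose components is isomorphic to a subgraph of some $G[m]$ with $G\in\mathcal G$. Its balls have size at most $mV(\ell)$, so it has the same type of growth as $\mathcal G$.

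Constants $c,C>0$ may change from line to line. They never depend on $d$ or $n$.

## 3. The Size of the Oracle

### 3.1 Gaussian Graphical Models

We begin with a Gaussian analogue, where the role of the growth series is easy to see. Given a positive definite covariance matrix $\Sigma$, the best Gaussian graphical model on $G$ has a precision matrix $\Theta$ supported on the diagonal and the edges. Its inverse agrees with $\Sigma$ on those entries (Dempster, 1972).

**Proposition 1.** *Suppose that $G$ has degree at most $D$, that $\Sigma_{vv}\le1$ for all $v$, and that $\Sigma\succeq\lambda I$ with $\lambda>0$. Choose $z<1$ with $D(z^{-1/4}-z^{1/4})^2\le\lambda$. Then $\max_v\Theta_{vv}\le2\Gamma_G(z)/\lambda$.*

*Proof.* Fix $o$. Put $w_v=z^{\operatorname{dist}(o,v)/2}$ and $U=\sum_vw_v^2\Theta_{vv}$. Since $\sum_u\Theta_{uv}\Sigma_{uv}=1$ for every $v$,

$$\lambda U\le\sum_{u,v}w_uw_v\Theta_{uv}\Sigma_{uv}=\sum_vw_v^2-\frac12\sum_{u,v}(w_u-w_v)^2\Theta_{uv}\Sigma_{uv}.$$

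The identity is a form of the IMS localization formula (Cycon et al., 1987). On edges, $(w_u-w_v)^2\le(\lambda/D)w_uw_v$ and $|\Theta_{uv}\Sigma_{uv}|\le(\Theta_{uu}\Theta_{vv})^{1/2}$. The last term is therefore at most $\lambda U/2$ in absolute value. Hence $\Theta_{oo}\le U\le2\Gamma_G(z)/\lambda$. ∎

### 3.2 A Dimension-Free Upper Bound

The following theorem gives the same conclusion without a formula for the oracle.

**Theorem 1.** *Let $p\in\mathcal P(M)$, and suppose that the graph $G$ of $\mathcal S$ has degree at most $D$. Under (P) or (F), the oracle exists and*

$$\max_{J\in\mathcal S}\|f_J^*\|_\infty\le C\,\Gamma_G(z).$$

*Here $z\in(0,1)$ depends only on $(M,D)$. The constant $C$ depends only on $(M,D)$ under (P), and only on $(M,D,k)$ under (F).*

Under subexponential growth, the oracle is thus bounded uniformly in $d$, however large $M$ is. This also solves an inverse problem in infinite volume, without translation invariance or weak coupling.

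**Corollary 1.** *Let $G$ be a countable graph of bounded degree and subexponential growth. Let $X$ be a random field on $G$ with a finite alphabet, whose single-site conditional probabilities given all other sites are uniformly bounded away from zero. Then some Gibbs measure with uniformly bounded vertex and edge potentials has the same vertex and edge marginals as $X$.*

### 3.3 A Converse for Every Graph

**Theorem 2.** *For every $D$ and $z\in(0,1)$ there are $m$ and $M$ with the following property. For every finite graph $G$ of degree at most $D$, there are a subgraph $H$ of $G[m]$ and a density $p\in\mathcal P(M)$ such that the oracle of the binary pairwise model on $H$ satisfies*

$$\max_J\|f_J^*\|_\infty\ge\Gamma_G(z).$$

Take $G$ to be a complete binary tree and $z$ close to one. For any $\eta>0$, we obtain Ising approximations with a coupling of at least $cd^{1-\eta}$, although the degree and $M$ stay fixed. Some enlargement of $G$ is necessary, since on a tree the oracle is $\prod_vp_v\prod_{uv}p_{uv}/(p_up_v)$ and has bounded potentials.

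## 4. Persistency

### 4.1 Method and Optimization Problem

Suppose that we observe $n$ independent samples from $p$. Given bounded estimates $\widehat p_J$ of the marginals, define

$$\widehat R(f)=\log Z(f)-\sum_{J\in\mathcal S}\int\widehat p_Jf_J\,d\mu.$$

The estimates need not be positive or mutually consistent. With empirical frequencies, $\widehat R$ is the negative average log-likelihood. Our estimator is

$$\widehat f=\operatorname*{argmin}_{f\in\mathcal H(\mathcal S)}\widehat R(f)\quad\text{subject to}\quad\max_J\|f_J\|_\infty\le\tau. \tag{5}$$

### 4.2 Post-Selection Persistency at the Fast Rate

**Theorem 3.** *Let $\mathcal G$ have bounded degree and subexponential growth, and assume (P) or (F). There are constants $\tau$ and $C$, depending only on $\mathcal G$, $M$ and, under (F), $k$, such that*

$$\mathcal E(\widehat f)+\sum_{J\in\mathcal S}\|\widehat f_J-f_J^*\|_2^2\le C\sum_{J\in\mathcal S}\|\widehat p_J-p_J\|_2^2$$

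*for every $p\in\mathcal P(M)$, every support with graph in $\mathcal G$, and every choice of the $\widehat p_J$.*

The inequality is deterministic, so it remains valid when the support is selected from the same sample.

**Corollary 2.** *Under the conditions of Theorem 3, the following hold. A data-dependent support is required to have its graph in $\mathcal G$.*

*(a) Under (F), empirical frequencies give $\mathbb E\,\mathcal E(\widehat f)\le Cd/n$ for a fixed support. For a data-dependent support, the bound is $Cd\log(2d)/n$.*

*(b) Under (P), let each $\mu_j$ be uniform on $[0,1]$. Suppose that all univariate and bivariate marginals of $p$ lie in a fixed Hölder ball of smoothness $s>0$. Piecewise polynomial estimates give*

$$\mathbb E\,\mathcal E(\widehat f)\le Cd\,n^{-s/(s+1)}$$

*for a fixed support. For a data-dependent support, the bound is $Cd\{n^{-s/(s+1)}+\log(2d)/n\}$, provided that $\log(2d)\le\sqrt n$. Here $C$ also depends on the Hölder ball.*

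The fixed-support rates are the classical rates for $d/2$ independent pairs of variables. No assumption is made on the oracle.

### 4.3 General Graphs

**Theorem 4.** *(a) Let $p\in\mathcal P(M)$, and let the graph of $\mathcal S$ have degree at most $D$. The order and the $\mu_j$ are arbitrary. There are $\varepsilon,C_*,C>0$, depending only on $(M,D)$, such that the following holds with $\nu=1+1/\varepsilon$. If $\widetilde f$ minimizes $\widehat R$ to within $\eta$ subject to $\sum_J\|f_J\|_1^{1+\varepsilon}\le C_*d$, then*

$$\mathcal E(\widetilde f)\le\eta+Cd\Big(\frac1d\sum_{J\in\mathcal S}\|\widehat p_J-p_J\|_\infty^\nu\Big)^{1/\nu}.$$

*In particular, under (F) with a fixed support, empirical frequencies and exact minimization give $\mathbb E\,\mathcal E(\widetilde f)\le C(M,D,k)\,d/\sqrt n$.*

*(b) Let $\mathcal G$ have bounded degree and exponential growth. There are $m,M,c,C$ such that, whenever $n\ge3$ and $d\ge C(\log n)^C$, the binary pairwise model on some $d$-vertex graph in $\mathcal G[m]$ satisfies*

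$$\inf_{\widehat f}\sup_{p\in\mathcal P(M)}\mathbb E\,\mathcal E(\widehat f)\ge\frac{cd}{\sqrt n\,(\log n)^C}.$$

*The infimum is over all estimators with values in the model.*

Together, Theorems 1–4 give a characterization.

**Corollary 3.** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

1. *The family has subexponential growth.*
2. *For all $m$ and $M$, the binary pairwise oracles on $\mathcal G[m]$ have uniformly bounded potentials over $\mathcal P(M)$.*
3. *For all $m$ and $M$, the minimax excess risk of these models over $\mathcal P(M)$ is $O(d/n)$, uniformly over $\mathcal G[m]$.*

## 5. Discussion

A large potential in the oracle must be sustained by exponentially many other potentials around it. Subexponential growth leaves no room for them. On any graph of exponential growth, the construction of Appendix D collects bounded contributions from many vertices into one large coupling.

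The results have three limitations. First, the estimators involve $Z(f)$, and we make no claim of computational efficiency. Second, for continuous variables with interactions of order three or more, we prove only Theorem 4(a). Third, the lower bounds use binary variables. We have not shown that they persist for uniformly smooth Lebesgue densities.

## Appendix A. A Local Energy Inequality

In this appendix, every $\mu_j$ has finite support, $p\in\mathcal P(M)$, the degree is at most $D$, and the order is arbitrary. Write $f=f^*$, $q=q^*$ and $a_J=\|f_J\|_1$. Constants depend only on $(M,D)$.

Call two members of $\mathcal S$ *separated* if their graph distance is at least two. No member of $\mathcal S$ meets two separated sets, because members are cliques. At most $\chi=(D+1)^22^D$ members meet any $N[J]$. Greedy coloring therefore divides $\mathcal S$ into at most $\chi$ classes of pairwise separated sets.

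For $\Lambda\subseteq[d]$, call $J$ *interior* if $N[J]\subseteq\Lambda$. Call it *crossing* if it meets both $\Lambda$ and $\Lambda^c$.

**Lemma 1.** *For every $\Lambda\subseteq[d]$,*

$$\sum_{J\text{ interior}}a_J\le C_0\Big(|\Lambda|+\sum_{J\text{ crossing}}a_J\Big).$$

*Proof.* Let $\mathcal T$ be the interior members of one color class. For $J\in\mathcal T$, put $h_J=\sum_{I\cap J\ne\emptyset}f_I$. This function depends only on $x_{N[J]}$ and satisfies $E_Jh_J=0$. By (2), $a_J\le2^{D+1}\|h_J\|_1$.

Draw $X\sim p$, $Y\sim\mu$ and $X'\sim q$ independently. Form $\widetilde X$ from $X$ by replacing $X_J$ with $Y_J$, for each $J\in\mathcal T$, whenever this increases $h_J$. By separation,

$$\sum_{I\subseteq\Lambda}\{f_I(\widetilde X)-f_I(X)\}=\sum_{J\in\mathcal T}\{h_J(Y_J,X_{-J})-h_J(X)\}_+.$$

If $X$ had law $\mu$, each difference on the right would be symmetric. By Jensen's inequality, its positive part would have mean at least $\|h_J\|_1/2$. Since $p_{N[J]}\ge c$ by (1),

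$$\sum_{I\subseteq\Lambda}\mathbb E\{f_I(\widetilde X)-f_I(X)\}\ge c\sum_{J\in\mathcal T}a_J. \tag{6}$$

The vector $\widetilde X_\Lambda$ always equals one of $2^{|\mathcal T|}$ fixed hybrids of $X_\Lambda$ and $Y_\Lambda$. Each hybrid has density at most $M^{|\Lambda|}$. Hence $\widetilde X_\Lambda$ has density at most $(2M)^{|\Lambda|}$.

Let $\pi$ be the law of $(\widetilde X_\Lambda,X'_{\Lambda^c})$. Its two parts are independent, and marginalization decreases divergence. Therefore

$$\mathrm{KL}(\pi\|\mu)\le|\Lambda|\log(2M)+\mathrm{KL}(q\|\mu).$$

We also have $0\le\mathrm{KL}(\pi\|q)=\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(q\|\mu)-\mathbb E_\pi f+\mathbb E_qf$. It follows that

$$\mathbb E_\pi f-\mathbb E_qf\le|\Lambda|\log(2M). \tag{7}$$

Terms with $I\subseteq\Lambda^c$ contribute zero to the left side of (7). By (3), terms with $I\subseteq\Lambda$ contribute the left side of (6). A crossing set $I$ meets no member of $\mathcal T$, and $I\setminus\Lambda\in\mathcal S$. Thus $\pi_I=p_{I\cap\Lambda}\,p_{I\setminus\Lambda}$, and the contribution of $I$ is at least $-2M^{D+1}a_I$. Combine these bounds and sum over the color classes. ∎

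**Lemma 2.** *There are $z\in(0,1)$ and $\varepsilon>0$, depending only on $(M,D)$, such that*

$$\max_Ja_J\le C\,\Gamma_G(z),\qquad\sum_Ja_J^{1+\varepsilon}\le C_*d.$$

*Proof.* Fix $v$, and put $A_\ell=\sum_{J\subseteq B(v,\ell)}a_J$. Lemma 1 with $\Lambda=B(v,\ell+1)$ gives

$$A_\ell\le C_0\{|B(v,\ell+1)|+A_{\ell+2}-A_\ell\}.$$

Choose $z$ with $C_0(z^{-2}-1)=1/2$. The sum $U=\sum_{\ell\ge0}z^\ell A_\ell$ is finite. Multiplying the last display by $z^\ell$ and summing yields

$$U\le\frac{C_0\,\Gamma_G(z)}{z(1-z)}+\frac U2.$$

Every $J\ni v$ lies in $B(v,1)$, so $a_J\le U/z$. This proves the first bound.

For the second bound, put $\Phi(L)=\sum_J(a_J-L)_+$ and $N(L)=\#\{J:a_J>L\}$. Lemma 1 with $\Lambda=[d]$ gives $\Phi(0)\le C_0d$.

For $L\ge1$, let $\Lambda$ be the union of the sets $N[J]$ with $a_J>L$. Then $|\Lambda|\le CN(L)$. There are at most $CN(L)$ crossing sets, and each has $a_J\le L$. Lemma 1 gives

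$$\Phi(L)\le C_1LN(L)=-C_1L\,\Phi'(L)$$

for almost every $L\ge1$. Hence $\Phi(L)\le C_0dL^{-1/C_1}$ for $L\ge1$. With $\varepsilon=1/(2C_1)$,

$$\sum_Ja_J^{1+\varepsilon}=\varepsilon(1+\varepsilon)\int_0^\infty L^{\varepsilon-1}\Phi(L)\,dL\le C_*d.\qquad∎$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

Write $\Gamma=\Gamma_G(z)\ge1$. Under (F), $\|f_J^*\|_\infty\le k^{D+1}a_J$, so the theorem follows from Lemma 2.

Assume (P). We first take each $\mu_j$ to have finite support, keep the notation of Appendix A, and obtain bounds that do not depend on the $\mu_j$.

**Step 1: Local marginals.** Let $|\Lambda|\le2D+2$, and put $h=\sum_{J\cap\Lambda\ne\emptyset}f_J$. Then $q(x_\Lambda\mid x_{\Lambda^c})=e^h/Z_\Lambda(x_{\Lambda^c})$. The $q$-mean of the logarithm of this conditional density is nonnegative. By (1), (3) and Lemma 2,

$$\mathbb E_q\log Z_\Lambda\le\mathbb E_qh=\mathbb E_ph\le C\Gamma.$$

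The marginal $q_\Lambda$ is an average of these conditional densities, and $E_\Lambda h=0$. Jensen's inequality gives $\int\log q_\Lambda\,d\mu\ge-\mathbb E_q\log Z_\Lambda$. Since $(\log q_\Lambda)_+\le q_\Lambda$,

$$\|\log q_\Lambda\|_1\le C\Gamma. \tag{8}$$

**Step 2: Main effects.** Take $\Lambda=N[v]$, and let $y$ collect the neighbors of $v$. Then

$$\log q_\Lambda=g(y)+f_v(x_v)+\sum_{u\sim v}f_{uv}(x_u,x_v),\qquad g=E_v\log q_\Lambda.$$

By (8), $\|g\|_1\le C\Gamma$. By Jensen's inequality, $\int e^g\,d\mu\le1$.

Fix $x_v$, and write $\bar p$ and $\bar q$ for the conditional densities of $y$. Then $\log\bar q=g+\psi$, where

$$\psi(y)=f_v(x_v)-\log p_v(x_v)+\sum_{u\sim v}f_{uv}(x_u,x_v).$$

The function $\psi$ is additive in $y$. By (3), $\bar p$ and $\bar q$ have the same univariate marginals. Therefore

$$\int\bar p\,\psi\,d\mu=\int\bar q\,\psi\,d\mu=\int\bar q\log(\bar q/e^g)\,d\mu\ge0.$$

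Hence $\int\bar p\log\bar q\,d\mu\ge-M^D\|g\|_1$. Also $\int\bar p(\log\bar q)_+\,d\mu\le M^D$ and $\bar p\ge M^{-D}$. It follows that $\|\log\bar q\|_1\le C\Gamma$, and so $\|\psi\|_1\le C\Gamma$. Since $\int\psi\,d\mu=f_v(x_v)-\log p_v(x_v)$, we obtain $\|f_v\|_\infty\le C\Gamma$.

**Step 3: Interactions.** For an edge $uv$, take $\Lambda=N[\{u,v\}]$ and $y=x_{\Lambda\setminus\{u,v\}}$. Now put $g=E_{\{u,v\}}\log q_\Lambda$. As before, $\|g\|_1\le C\Gamma$ and $\int e^g\,d\mu\le1$. Let $h$ be the sum of the at most $2D$ other edge potentials at $u$ or $v$. By (3),

$$p_{uv}=e^{f_u+f_v+f_{uv}}\int e^{g(y)+h(x_u,x_v,y)}\,d\mu(y).$$

The function $h$ integrates to zero in $y$, so Jensen's inequality bounds the integral below by $e^{-C\Gamma}$. With Step 2 and (1), this gives $f_{uv}\le C\Gamma$ on every edge. Consequently $h\le C\Gamma$, and the integral is also at most $e^{C\Gamma}$. Thus $f_{uv}\ge-C\Gamma$.

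**Step 4: General state spaces.** The first part of this step applies to any order. Let $\mathcal A_i$ be generated by the product of the $i$th dyadic partitions, with null cells discarded. Conditional expectation on $\mathcal A_i$ commutes with each $E_j$. It therefore preserves the inequalities $M^{-1}E_jp\le p\le ME_jp$ that define $\mathcal P(M)$.

Let $f^{(i)}$ be the oracle of the discretized density. It minimizes $R$ over the $\mathcal A_i$-measurable members of $\mathcal H(\mathcal S)$. Every member of $\mathcal H(\mathcal S)$ is the bounded almost everywhere limit of its conditional expectations. Hence

$$R(f^{(i)})\longrightarrow\inf_{\mathcal H(\mathcal S)}R. \tag{9}$$

Under (P), all components of $f^{(i)}$ are bounded by $C\Gamma$. By weak compactness and Mazur's lemma, convex combinations of the tails of this sequence converge in $L^2$ and almost everywhere. The limit obeys the same bound. It is an oracle by (9), convexity of $R$ and bounded convergence. ∎

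**Proof of Corollary 1.** Exhaust $G$ by finite induced subgraphs. Their growth series are uniformly bounded for each $z<1$, and the corresponding marginals of $X$ lie in a single class $\mathcal P(M)$. Theorem 1 bounds their oracles uniformly. Along a diagonal subsequence, every potential and every finite-dimensional marginal of the oracles converges. Both (3) and the Gibbs equations for a fixed finite set involve finitely many coordinates, so they pass to the limit. ∎

## Appendix C. Proofs of the Upper Bounds in Section 4

The next lemma uses the standard device of conditioning outside a separated family; compare Vuffray et al. (2020) and Shah et al. (2021).

**Lemma 3.** *If the degree is at most $D$ and $\max_J\|f_J\|_\infty\le\tau$, then for all $g\in\mathcal H(\mathcal S)$,*

$$\operatorname{Var}_{q_f}(g)\ge c(\tau,D)\sum_J\|g_J\|_2^2.$$

*Proof.* The density $q_f$ belongs to $\mathcal P(\exp(2^{D+1}\tau))$. Fix a color class $\mathcal T$, and put $h_J=\sum_{I\cap J\ne\emptyset}g_I$. Given the variables outside $\bigcup\mathcal T$, the blocks $X_J$, $J\in\mathcal T$, are independent. By (1) for $q_f$, the identity $E_Jh_J=0$, and orthogonality,

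$$\operatorname{Var}_{q_f}(g)\ge\sum_{J\in\mathcal T}\mathbb E\operatorname{Var}(h_J\mid X_{-J})\ge c\sum_{J\in\mathcal T}\|h_J\|_2^2\ge c\sum_{J\in\mathcal T}\|g_J\|_2^2.$$

Average over the color classes. ∎

**Proof of Theorem 3.** Let $\tau=C\sup_{\mathcal G}\Gamma_G(z)$, with $C$ and $z$ from Theorem 1. Then $f^*$ is feasible in (5). The minimizer exists by the compactness argument of Step 4 and is unique by strict convexity.

Put $\Delta^2=\sum_J\|\widehat f_J-f_J^*\|_2^2$ and $\delta^2=\sum_J\|\widehat p_J-p_J\|_2^2$. The derivative of $R$ vanishes at $f^*$, and its second derivative is the variance in Lemma 3. Hence $\mathcal E(\widehat f)\ge c\Delta^2$. On the other hand, $\widehat R(\widehat f)\le\widehat R(f^*)$ gives

$$\mathcal E(\widehat f)\le\sum_J\int(\widehat p_J-p_J)(\widehat f_J-f_J^*)\,d\mu\le\delta\Delta.$$

Thus $\Delta\le C\delta$ and $\mathcal E(\widehat f)\le C\delta^2$. ∎

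**Proof of Corollary 2.** Recall that $|\mathcal S|\le2^Dd$. Under (F), $\mathbb E\|\widehat p_J-p_J\|_2^2\le C/n$. Hoeffding's inequality and a union bound give

$$\mathbb E\max_{|J|\le D+1}\|\widehat p_J-p_J\|_2^2\le C\log(2d)/n.$$

This proves (a).

For (b), project the empirical measure of $X_J$ onto piecewise polynomials of degree $\lfloor s\rfloor$, on a grid with $N\asymp n^{1/(2s+2)}$ intervals per axis. The squared bias is at most $CN^{-2s}$. The stochastic error is the average $\bar W$ of independent, identically distributed centered vectors with $\|W_i\|_2\le CN$. They satisfy $\mathbb E\langle W_i,g\rangle^2\le M^2\|g\|_2^2$. In particular, $\mathbb E\|\bar W\|_2^2\le CN^2/n$, which proves the fixed-support bound.

For such vectors, Talagrand's inequality (Bousquet, 2002) states that, with probability at least $1-e^{-t}$,

$$\|\bar W\|_2\le2\,\mathbb E\|\bar W\|_2+C\big(M\sqrt{t/n}+Nt/n\big).$$

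Take a union bound over the at most $d^2$ sets $J$ and integrate the tail. The expected maximum squared stochastic error is at most

$$C\{N^2/n+\log(2d)/n+N^2\log^2(2d)/n^2\}.$$

The last term is at most $N^2/n$ when $\log(2d)\le\sqrt n$. ∎

**Proof of Theorem 4(a).** By Lemma 2, each $f^{(i)}$ in (9) is feasible. Therefore

$$R(\widetilde f)-R(f^{(i)})\le\eta+\sum_J\|\widehat p_J-p_J\|_\infty\,\|\widetilde f_J-f_J^{(i)}\|_1.$$

Apply Hölder's inequality with exponents $\nu$ and $1+\varepsilon$, and let $i\to\infty$. Under (F), Hoeffding's inequality gives $\mathbb E\|\widehat p_J-p_J\|_\infty^\nu\le Cn^{-\nu/2}$. Jensen's inequality completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

All variables in this appendix take values in $\{-1,1\}$, and $\mu$ is uniform. We first construct a pairwise density with large couplings. We then construct a density in $\mathcal P(M)$ with the same edge marginals.

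### D.1 A Single Block

Fix an integer $b\ge1$. On the variables $x_1,x_2,y_1,y_2,\xi_1,\dots,\xi_{2b+4}$, define

$$L=bx_1-x_2+(b+1)y_1+y_2,\qquad S=\sum_i\xi_i,\qquad Q=L+S.$$

The integer $Q$ is odd, so $Q^2\ge1$. Let $\Omega=\{Q^2=1\}$. For every $(x,y)$, both values $S=-L\pm1$ are attainable.

**Lemma 4.** *There are densities $r_t$ for $t\ge0$, functions $\zeta_0,\zeta_1$, and constants $K,c,C$ depending only on $b$, with the following properties.*

*(a) Under $r_t$, each of the pairs $x$ and $y$ is uniform. The function $\log r_t$ is a polynomial of degree at most two. Its coefficients of $x_1x_2$ and $y_1y_2$ are $\alpha(t)$ and $-\beta(t)$, where $\beta$ is continuous, $\beta(0)=0$, and*

$$|\alpha(t)-bt|\le K,\qquad|\beta(t)-(b+1)t|\le K.$$

*(b) We have $\|r_t-r_{t'}\|_\infty\le C|e^{-4t}-e^{-4t'}|$ and $ce^{-4t}\le r_t(\Omega^c)\le Ce^{-4t}$.*

*(c) For $\omega\in\{0,1\}$, the function $\zeta_\omega$ has the same bivariate marginals as $\omega x_1x_2+y_1y_2$. For each sufficiently small $\rho>0$, the density $r_t+\rho\zeta_\omega$ is bounded above and away from zero, uniformly in $t$.*

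*Proof.* Put $u=e^{-4t}$, and define

$$r_t\propto u^{(Q^2-1)/8}\exp(\kappa x_1x_2+\kappa'y_1y_2),$$

where $(\kappa,\kappa')$ minimizes the logarithm of the normalizing constant.

The exponent $(Q^2-1)/8$ is a nonnegative integer, and all four values of $(x_1x_2,y_1y_2)$ occur on $\Omega$. For every $u\in[0,1]$, the function being minimized is therefore coercive and has a positive definite Hessian. By the implicit function theorem, $(\kappa,\kappa')$ and the density are smooth in $u$ on $[0,1]$. At $u=1$ we have $\kappa=\kappa'=0$.

The first-order conditions give $\mathbb E\,x_1x_2=\mathbb E\,y_1y_2=0$. Symmetry under a global sign change then makes both pairs uniform. Expanding $-t(Q^2-1)/2$ gives $\alpha(t)=bt+\kappa$ and $\beta(t)=(b+1)t-\kappa'$, which proves (a). Part (b) follows from smoothness in $u$ and the fact that the smallest value of $Q^2$ off $\Omega$ is $9$. We also have $r_t\le C$ everywhere and $r_t\ge c$ on $\Omega$.

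For (c), let $\mathcal V$ be the space of polynomials of degree at most two that are invariant under the global sign change and under permutations of the $\xi_i$. Each has the form

$$g=g_0(x,y)+Sg_1(x,y)+\theta S^2.$$

Suppose that $g$ vanishes on $\Omega$. Evaluating at $S=-L\pm1$ gives $g_1=2\theta L$ and $g_0=\theta(L^2-1)$. Thus $g=\theta(Q^2-1)$.

Let $\phi=\omega x_1x_2+y_1y_2$. Then

$$\int\phi\,(Q^2-1)\,d\mu=2(b+1)-2\omega b>0.$$

Choose $c_\omega>0$ so that $\int(\phi-c_\omega)(Q^2-1)\,d\mu=0$. On $\mathcal V$, the functional $g\mapsto\int(\phi-c_\omega)g\,d\mu$ then depends only on the restriction of $g$ to $\Omega$. It is therefore represented by a function $\zeta'$ supported on $\Omega$. By averaging, we may take $\zeta'$ to be invariant under the same symmetries.

Put $\zeta_\omega=c_\omega+\zeta'$. Then $\int\zeta_\omega g\,d\mu=\int\phi g\,d\mu$ on $\mathcal V$. By symmetrization, this holds for all polynomials of degree at most two, so the bivariate marginals agree. Off $\Omega$, we have $r_t+\rho\zeta_\omega\ge\rho c_\omega$. On $\Omega$, it is at least $c/2$ for small $\rho$. ∎

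### D.2 Assembling the Blocks

Given $D$ and $z$, choose $b$ with $b/(b+1)\ge z$. Put $a_0=(D+2)K+(b+1)(K+1)$. Define a *source* density on three variables by

$$\sigma(y,w)=\frac{\exp\{\lambda w(y_1-y_2)\}}{\cosh\{\lambda(y_1-y_2)\}},\qquad\tfrac12\log\cosh(2\lambda)=a_0.$$

Under $\sigma$, the pair $y$ is uniform. The function $\log\sigma$ has degree two, and its coefficient of $y_1y_2$ is $a_0$. Fix $\rho\in(0,1)$ small enough for Lemma 4(c) and for $\sigma+\rho y_1y_2>0$.

Let $\mathbb T$ be a finite tree with root $o$ and at most $D$ children per vertex. Write $\Gamma=\sum_{v\in\mathbb T}z^{\operatorname{depth}(v)}$. Give each vertex $v$ a pair of variables $y^v$, called its *port*. Attach the following blocks, with all unspecified variables new.

- Each vertex $v$ has a source with $y=y^v$.
- Each $v\ne o$ has a *link* with density $r_{t_v}$, in which $y=y^v$ and $x$ is the port of the parent.
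- The root has two *caps*, with densities $r_{t'}$ and $r_{t''}$, in both of which $y=y^o$.

Let $H$ join every two variables that share a block, except for the two variables of a port. Assign the new variables of each block to its vertex $v$. Then $H$ is a subgraph of $\mathbb T[m]$ with $m=4b+15$.

**The pairwise density.** Let $q$ be the product of all block densities. Blocks and ports form a tree under inclusion, and every port has marginal density one in each of its blocks. Hence $q$ is a density with the prescribed block marginals.

Working upward from the leaves, put $A_v=a_0+\sum_{u\text{ child of }v}\alpha(t_u)$, and require

$$\beta(t_v)=A_v\quad(v\ne o),\qquad\beta(t')+\beta(t'')=A_o. \tag{10}$$

Lemma 4(a) gives

$$A_v\ge2K+(b+1)\Big(K+1+z\sum_{u\text{ child of }v}t_u\Big)>0.$$

The intermediate value theorem therefore supplies each $t_v$, and $t_v\ge K+1+z\sum_ut_u$. By induction,

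$$A_o\ge2K+(b+1)(K+1)\Gamma. \tag{11}$$

The cap parameters will be chosen below. Equations (10) say exactly that every coefficient of $y_1^vy_2^v$ in $\log q$ vanishes. Thus $q$ belongs to the binary pairwise model on $H$.

**The true density.** Replace the source, link and cap densities by

$$\sigma+\rho y_1y_2,\qquad r_t+\rho\zeta_1,\qquad r_t+\rho\zeta_0,$$

respectively. Every port now has marginal $1+\rho y_1y_2$ in each of its blocks. All other bivariate marginals within blocks are unchanged.

Let $p$ be the product of these new densities, divided by $\prod_v(1+\rho y_1^vy_2^v)^{n_v-1}$, where $n_v\le D+3$ counts the blocks containing $y^v$. Root the tree of blocks and ports at any block. Then $p$ is the density of that block times the conditional densities of the other blocks, each given its port toward the root. Hence $p$ is a density with the new block marginals.

Each variable occurs in boundedly many factors of $p$, and every factor is bounded above and away from zero. Thus $p\in\mathcal P(M)$ for some $M=M(D,z)$. Finally, $p$ and $q$ have the same marginals on all vertices and edges of $H$. By (3) and (4), $q$ is the oracle density for $p$.

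### D.3 Proof of Theorem 2

Let $o$ attain the maximum in $\Gamma_G(z)$, and let $\mathbb T$ be a breadth-first spanning tree of its component. Then $\Gamma=\Gamma_G(z)$.

Take $t''=0$ and solve $\beta(t')=A_o$. By (11), $t'\ge(K+1)\Gamma$. The pair $x$ of the first cap is an edge of $H$ and lies in no other block. Its oracle coupling is

$$\alpha(t')\ge(K+1)\Gamma-K\ge\Gamma.\qquad∎$$

### D.4 Proof of Theorem 4(b)

Choose $\gamma>0$ with $V(\ell)\ge e^{\gamma\ell}$ for all $\ell$, and put $z=e^{-\gamma/2}$. A breadth-first tree of a largest ball of radius $\ell$ has $\Gamma\ge e^{\gamma\ell/2}$ and at most $(D+1)^\ell$ vertices. For any fixed $C_2$, we can therefore arrange that $\Gamma\ge C_2\log n$ while $H$ has $d_0\le C(\log n)^C$ vertices.

Choose $t'$ with $e^{-4t'}=\eta/\sqrt n$, where $\eta\in(0,1)$ is a constant. For large $C_2$, (11) allows us to solve (10) with $t''\ge\Gamma-t'\ge t'$. Let $(p^+,q^+)$ be the resulting pair of densities. Let $(p^-,q^-)$ be the pair obtained by exchanging $t'$ and $t''$.

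**The true densities are close.** They differ only in their two cap factors. By Lemma 4(b) and (c),

$$\|p^+/p^--1\|_\infty\le C\eta/\sqrt n.$$

Hence $n\,\mathrm{KL}(p^+\|p^-)\le C\eta^2$. By Pinsker's inequality, we may fix $\eta$ so that the two laws of the sample are at total variation distance at most $1/2$.

**The oracles are farther apart.** Let $F$ be the event that the first cap lies outside $\Omega$. By Lemma 4(b), $q^+(F)\ge c/\sqrt n$. Also $q^-(F)\le q^+(F)/4$ once $C_2$ is large enough. Therefore

$$\|\sqrt{q^+}-\sqrt{q^-}\|_2^2\ge\big(\sqrt{q^+(F)}-\sqrt{q^-(F)}\big)^2\ge c/\sqrt n.$$

The divergence $\mathrm{KL}(q\|q')$ is at least $\|\sqrt q-\sqrt{q'}\|_2^2$. The triangle inequality thus gives, for every $f$,

$$\mathrm{KL}(q^+\|q_f)+\mathrm{KL}(q^-\|q_f)\ge c/\sqrt n.$$

By (4), the two terms are the excess risks under $p^+$ and $p^-$. Following Le Cam's two-point method, integrate this inequality against the minimum of the two sampling densities. Every estimator has Bayes excess risk at least $c/\sqrt n$ under the uniform prior on $\{p^+,p^-\}$.

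**Taking many copies.** Take $\lfloor d/d_0\rfloor$ disjoint copies of $H$, and add isolated uniform variables to reach $d$ vertices. This graph belongs to $\mathcal G[m]$. Let the true density be the product of $p^+$ or $p^-$ over the copies, with independent uniform signs. It belongs to $\mathcal P(M)$.

Every model density factorizes over the components, so the excess risk is the sum of their excess risks. For a given copy, the data on all other components act only as independent randomization. Each copy therefore contributes at least $c/\sqrt n$ to the Bayes risk, and the total is at least

$$c\,\lfloor d/d_0\rfloor\,n^{-1/2}\ge\frac{cd}{\sqrt n\,(\log n)^C}.\qquad∎$$
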